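\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\Dom}{\mathbb{X}}
\newcommand{\POVM}{\textsc{povm}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{Remote Sampling from Lower Bounds:\\
A Short Proof of General Entanglement Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brassard, Devroye and Gravel proved that classical parties without shared
randomness can sample exactly the outcomes of arbitrary local measurements on a
known $m$-partite quantum state. Their protocol communicates an expected
$O(m^2)$ bits when the local dimensions and the numbers of outcomes are bounded.
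We give a short, self-contained proof of their theorem. One convexity inequality
turns approximate descriptions of the measurements into lower bounds on the
outcome probabilities, and a known geometric mixture turns these bounds into an
exact sample. The protocol has three rounds and no rejection step. In the same
model, its expected cost is below their final bound for all finite dimensions
and numbers of outcomes. When these are bounded, the expected cost is
$O(m\log m)$, which matches a known lower bound. We also recover their general
trade-off for remote sampling.
\end{abstract}

\noindent\textbf{Keywords:} communication complexity, classical simulation of
entanglement, exact sampling, convexity, random bit model.

\section{Introduction}\label{sc:intro}

Let $p=(p_x)_{x\in\Dom}$ be a probability vector on a set $\Dom$ of $n$
elements, and suppose that $p$ depends on $m\ge2$ parameters, which may be
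continuous. Each parameter is known to one party only, called its
\emph{custodian}. A further party, the \emph{leader}, has a two-way channel to
every custodian and must produce a random $X$ such that $\mathbf{P}\{X=x\}=p_x$
for all $x$. No randomness is shared in advance. The cost of a protocol is the
expectation of the number $Z$ of bits sent, in both directions, over all the
channels. This is the \emph{remote sampling} problem of Brassard, Devroye and
Gravel~\cite{BDG18}.

Its main instance is the simulation of entanglement. The leader knows a quantum
state on $m$ systems of finite dimensions $d_1,\ldots,d_m\ge2$. Custodian $i$
knows a generalized measurement (\POVM) on the $i^{\text{th}}$ system, with
finitely many outcomes $n_i\ge2$, and can read off the binary digits of its
entries. The target $p$ is the joint distribution of the outcomes. Write
$d=\prod_i d_i$, $n=\prod_i n_i$ and $\lg=\log_2$. The main result of
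Ref.~\cite{BDG18}, given there as Eq.~(14), is an exact simulation with
\begin{equation}\label{eq:old}
\Ex(Z)\le\bigl(\lceil\lg n\rceil+\lceil2\lg d\rceil+2\lceil\lg m\rceil+2\bigr)
\sum_{i=1}^m n_id_i^2+9\Bigl(m+\sum_{i=1}^m d_i^2\Bigr),
\end{equation}
which is $O(m^2)$ for bounded $d_i$ and $n_i$. The proof adapts von Neumann's
rejection algorithm~\cite{vN51} to approximate probabilities, and then follows
the rounding errors through the complex sums and products that define each
$p_x$. We need neither step, and we obtain
\begin{equation}\label{eq:new}
\Ex(Z)\le\sum_{i=1}^m\bigl(\lceil\lg(mn_id_i)\rceil+7\bigr)\,n_id_i^2 .
\end{equation}
This is always smaller than the bound in Eq.~(\ref{eq:old}), and it is
$O(m\log m)$ for bounded $d_i$ and $n_i$.

The simulation of entanglement by communication goes back to
Refs.~\cite{Maudlin,BCT,Steiner}. For the $m$-partite GHZ state, Ref.~\cite{BDG16}
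achieves an expected $O(m^2)$ bits for projective measurements, and $O(m\log m)$
for equatorial ones. Buhrman, H{\o}yer, Massar and R\"ohrig~\cite{BHMR} proved an
$\Omega(m\log m)$ lower bound for that state. They also announced a matching
upper bound for the \emph{approximate} simulation of $m$ qubits.

The sampling half of our proof is not new. Massar, Bacon, Cerf and
Cleve~\cite{MBCC} sampled exactly from increasing lower bounds on the
probabilities in order to simulate bipartite entanglement. Castellano, Sekatski
and Brunner~\cite[Section~III.D]{CSB} recently drew the precision in advance
from a geometric distribution, again for two parties. Our
Algorithm~\ref{algo:mix} is their construction, with a positive part inserted so
that the lower bounds need not be monotone. A similar geometric decomposition
underlies the Bernoulli factory of Keane and O'Brien~\cite{KO}.
Refs.~\cite{MBCC,CSB} also use the normalization of a \POVM{} to add up the
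errors caused by one imprecisely known state. Our contribution is
Lemma~\ref{lem:convex}, which handles $m$ imprecisely known measurements at
once, and the proof of Eq.~(\ref{eq:new}) that follows from it.

Section~\ref{sc:remote} presents the sampler. It also derives the general
trade-off of Ref.~\cite{BDG18}, which the simulation of entanglement does not
use. Section~\ref{sc:quantum} proves Eq.~(\ref{eq:new}) from
Theorem~\ref{thm:mix} and Lemma~\ref{lem:convex} alone. Section~\ref{sc:bits}
shows that fair coins and rational arithmetic suffice.

\section{Remote Sampling from Lower Bounds}\label{sc:remote}

For real vectors indexed by $\Dom$, inequalities and maxima are taken
coordinatewise. We call $\sum_x v_x$ the \emph{mass} of a vector $v$.

\begin{definition}
A \emph{lower sequence} for $p$ is a sequence of real vectors
$\ell(1),\ell(2),\ldots$ such that $\ell(t)\le p$ and $\ell(t)$ has mass at
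least $1-2^{-t}$. Negative coordinates are allowed.
\end{definition}

Algorithm~\ref{algo:mix} samples $p$ after reading two terms of such a sequence
on average. The sequence is fixed: it may depend on the custodians' parameters,
but not on the leader's coins.

\begin{algorithm}[ht]
\caption{Sampling from a lower sequence -- Protocol for the leader}\label{algo:mix}
\begin{algorithmic}[1]
\STATE Toss a fair coin until it shows heads, and let $T$ be the number of tosses
\STATE Obtain $\ell(1),\ldots,\ell(T)$ with the help of the custodians
\STATE $a(0)\leftarrow0$
\FOR{$t=1$ \TO $T$}
\STATE $r(t)\leftarrow\max\bigl(\ell(t)-a(t-1),\,0\bigr)$
\STATE $q(t)\leftarrow r(t)$ divided by its mass
\STATE $a(t)\leftarrow a(t-1)+2^{-t}q(t)$
\ENDFOR
\RETURN $X$ sampled according to $q(T)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mix}
For any lower sequence for $p$, Algorithm~\ref{algo:mix} is well defined,
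$\Ex(T)=2$, and
\[
\mathbf{P}\{X=x\}=\sum_{t\ge1}2^{-t}q_x(t)=p_x\qquad\text{for all }x\in\Dom .
\]
\end{theorem}

\begin{proof}
We show by induction that $a(t)\le p$ and that $a(t)$ has mass $1-2^{-t}$. This
is clear for $t=0$. If it holds for $t-1$, the mass of $r(t)$ is at least
$(1-2^{-t})-(1-2^{1-t})=2^{-t}$. Hence $q(t)$ is a probability vector, $a(t)$
has the required mass, and $2^{-t}q(t)\le r(t)$. Therefore
\[
a(t)\le a(t-1)+r(t)=\max\bigl(\ell(t),a(t-1)\bigr)\le p .
\]
We have $\mathbf{P}\{T=t\}=2^{-t}$, so $\Ex(T)=2$ and the distribution of $X$ is
$\sum_t2^{-t}q(t)=\lim_t a(t)$. This vector is at most $p$ and has mass~$1$, so
it equals~$p$.
\end{proof}

In some applications it is much cheaper to refine one probability than all of
them. The next theorem is the trade-off obtained for that situation in
Ref.~\cite[Eq.~(7)]{BDG18}. Readers who want only the simulation of entanglement
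may skip to Section~\ref{sc:quantum}.

\begin{theorem}\label{thm:tradeoff}
Let $t_0\ge1$ be an integer, and let $p_x(k)\in[0,1]$ satisfy
$|p_x(k)-p_x|\le2^{-k}$ for all $x\in\Dom$ and $k\ge t_0$. Suppose that the
leader can learn all the $p_x(t_0)$ with $\delta(t_0)$ bits of communication,
and can pass from any one $p_x(k)$ to $p_x(k+1)$ with at most $\gamma$ bits.
Then $p$ can be sampled exactly with
\[
\Ex(Z)\le\delta(t_0)+3\gamma\bigl(1+2^{1-t_0}n\bigr).
\]
\end{theorem}

\begin{proof}
Let $u_x=p_x(t_0)+2^{-t_0}\ge\max(p_x,2^{-t_0})$ and
$C=\sum_xu_x\le1+2^{1-t_0}n$. As in Ref.~\cite{BDG18}, a trial proposes $x$ with
probability $u_x/C$ and accepts it with probability $p_x/u_x$. Independent
trials therefore yield a sample from $p$ after $C$ attempts on average. The two
numbers
\begin{equation}\label{eq:pair}
\frac{p_x(k)-2^{-k}}{u_x}\qquad\text{and}\qquad1-\frac{p_x(k)+2^{-k}}{u_x}
\end{equation}
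are lower bounds on the probabilities of acceptance and of rejection, and their
sum is at least $1-2^{t_0+1-k}$. With $k=t_0+1+t$ they form a lower sequence, so
Algorithm~\ref{algo:mix} makes the decision at expected precision
$t_0+1+\Ex(T)=t_0+3$. A trial thus costs at most $3\gamma$ bits on average,
whatever happened in the earlier trials.
\end{proof}

The original test of Ref.~\cite{BDG18} draws $U$ uniformly on $[0,1]$ and
compares $U$ and $1-U$ with the two bounds in Eq.~(\ref{eq:pair}), for
$k=t_0,t_0+1,\ldots$ Its decision always agrees with the test $U\le p_x/u_x$,
and it is undecided at precision $k$ with probability at most $2^{t_0+1-k}$. Its
final precision is therefore stochastically at most $t_0+1+T$, which also gives
Theorem~1 of that paper.

\section{Simulation of Quantum Entanglement Based on Convexity}\label{sc:quantum}

Let $m,d_1,\ldots,d_m,n_1,\ldots,n_m\ge2$ be integers, and write
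$[k]=\{1,\ldots,k\}$. The leader knows the $d_i$ and a density matrix $\rho$ on
$\mathbb{C}^{d_1}\otimes\cdots\otimes\mathbb{C}^{d_m}$. Custodian $i$ knows $m$
and a \POVM, that is, positive semidefinite $d_i\times d_i$ matrices $M_{ij}$,
$j\in[n_i]$, whose sum is the identity $I_{d_i}$. The set of joint outcomes is
$\Dom=[n_1]\times\cdots\times[n_m]$.

A \emph{family} $N=(N_{ij})$ consists of a Hermitian $d_i\times d_i$ matrix for
each $i\in[m]$ and $j\in[n_i]$. Families are added and scaled matrix by matrix,
and $N\preceq N'$ means that every $N'_{ij}-N_{ij}$ is positive semidefinite.
Given numbers $\eps_1,\ldots,\eps_m\ge0$, we write $\eps$ for the family whose
$(i,j)$ member is $\eps_iI_{d_i}$. For $x\in\Dom$, define
\[
P_x(N)=\Tr\bigl(\rho\,(N_{1x_1}\otimes\cdots\otimes N_{mx_m})\bigr).
\]
The distribution to be sampled is $p_x=P_x(M)$. We need two facts about $P_x$.

\begin{fact}\label{fact:positive}
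If $N\succeq0$ and $D\succeq0$, then $s\mapsto P_x(N+sD)$ is a polynomial with
nonnegative coefficients. Indeed, each term in its expansion is the trace of
$\rho$ against a tensor product of positive semidefinite matrices. This function
is therefore convex and nondecreasing for $s\ge0$. In particular,
$0\preceq N\preceq N'$ implies $P_x(N)\le P_x(N')$.
\end{fact}

\begin{fact}\label{fact:sum}
We have $\sum_xP_x(M+\eps)=\prod_i(1+n_i\eps_i)$. Indeed, the sum over $x$ can
be taken separately in each tensor factor, where it gives
$(1+n_i\eps_i)I_{d_i}$, and $\Tr\rho=1$.
\end{fact}

Suppose that the leader knows a family $A$ slightly above $M$. Then $P_x(A)$ is
an upper bound on $p_x$, whereas the sampler needs a lower bound. He gets one by
taking a further step up and extrapolating backwards.

\begin{lemma}\label{lem:convex}
If $M\preceq A\preceq M+\eps$, then the numbers $\ell_x=2P_x(A)-P_x(A+\eps)$
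satisfy
\[
\ell_x\le p_x\qquad\text{and}\qquad
\sum_x\ell_x\ge2-\prod_{i=1}^m(1+2n_i\eps_i).
\]
\end{lemma}

\begin{proof}
Let $D=A-M$, so that $0\preceq D\preceq\eps$, and let $f(s)=P_x(M+sD)$. By the
convexity and the monotonicity in Fact~\ref{fact:positive},
\[
p_x=f(0)\ge2f(1)-f(2)=2P_x(A)-P_x(A+D)\ge\ell_x .
\]
Monotonicity also gives $\ell_x\ge2p_x-P_x(M+2\eps)$. Sum this over $x$ and
apply Fact~\ref{fact:sum} to $2\eps$.
\end{proof}

It remains to choose the precision. Each $M_{ij}$ is determined by $d_i^2$ real
numbers: its diagonal entries, and the real and imaginary parts of the entries
above the diagonal. They lie in $[-1,1]$ because the operator norm $\|M_{ij}\|$
is at most~$1$. The \emph{first $k$ bits} of such a number $y$ are its sign and
the first $k-1$ binary digits of $|y|$, where $1=0.11\ldots$ They confine $y$ to
an interval whose midpoint is within $2^{-k}$ of~$y$. For $t\ge1$, set
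\[
b_i=\lceil\lg(mn_id_i)\rceil+4\qquad\text{and}\qquad
\eps_i(t)=\frac{2^{-t}}{4mn_i}.
\]
Let $\hat M_{ij}(t)$ be the Hermitian matrix built from the midpoints given by
the first $t+b_i$ bits. Each of its entries is off by at most
$2\cdot2^{-t-b_i}$ in modulus, so
\[
\|\hat M_{ij}(t)-M_{ij}\|\le2d_i\,2^{-t-b_i}\le\eps_i(t)/2 .
\]
The family $A(t)=\hat M(t)+\eps(t)/2$ therefore satisfies
$M\preceq A(t)\preceq M+\eps(t)$. Define
\begin{equation}\label{eq:ell}
\ell_x(t)=2P_x\bigl(A(t)\bigr)-P_x\bigl(A(t)+\eps(t)\bigr).
\end{equation}
Lemma~\ref{lem:convex} gives $\ell(t)\le p$ and, since $e^y\le1+\frac32y$ for
$0\le y\le\frac14$,
\begin{equation}\label{eq:mass}
\sum_x\ell_x(t)\ge2-\Bigl(1+\frac{2^{-t-1}}{m}\Bigr)^{m}
\ge2-\exp\bigl(2^{-t-1}\bigr)\ge1-\tfrac34\,2^{-t}.
\end{equation}
Thus $\ell(1),\ell(2),\ldots$ is a lower sequence for $p$, and we can state the
protocol.

\begin{algorithm}[ht]
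\caption{Three-round simulation of local measurements on $\rho$}\label{algo:sim}
\begin{algorithmic}[1]
\STATE The leader draws $T$ as in Algorithm~\ref{algo:mix} and sends it, in
unary, to each custodian
\STATE Custodian $i$ replies with $n_i$, in unary, and the first $T+b_i$ bits of
each of the $n_id_i^2$ real numbers that describe his \POVM
\STATE The leader computes $\ell(1),\ldots,\ell(T)$ by Eq.~(\ref{eq:ell}),
completes Algorithm~\ref{algo:mix} to obtain $X=(X_1,\ldots,X_m)$, and sends
$X_i$ to custodian $i$, who outputs it
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $\rho$ and all \POVM s as above, the joint output of
Algorithm~\ref{algo:sim} has distribution exactly $p$. Counting all messages,
\[
\Ex(Z)\le\sum_{i=1}^m\bigl(\lceil\lg(mn_id_i)\rceil+7\bigr)\,n_id_i^2 .
\]
\end{theorem}

\begin{proof}
The replies contain the first $t+b_i$ bits of every number for each $t\le T$.
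The leader can therefore compute $\ell(1),\ldots,\ell(T)$, and
Theorem~\ref{thm:mix} shows that the output is exact. The channel to custodian
$i$ carries $T+n_i+(T+b_i)n_id_i^2+\lceil\lg n_i\rceil$ bits. Since $\Ex(T)=2$
and $2+n_i+\lceil\lg n_i\rceil\le3n_i\le n_id_i^2$, the expectation of this
number is at most $(b_i+3)n_id_i^2$. Now sum over~$i$.
\end{proof}

To compare with Eq.~(\ref{eq:old}), note that $n\ge2n_i$, $d^2\ge8d_i$ and
$m^2\ge2m$ for every $i$. Hence
\[
\lceil\lg n\rceil+\lceil2\lg d\rceil+2\lceil\lg m\rceil+2
\ge\lg(4nd^2m^2)\ge\lg(mn_id_i)+7 .
\]
The left-hand side is an integer, so it is at least
$\lceil\lg(mn_id_i)\rceil+7$. Our bound is thus at most the first term of
Eq.~(\ref{eq:old}), and the theorem of Ref.~\cite{BDG18} follows for all values
of the parameters. If every $n_i$ and $d_i$ is at most $\xi$, then
\[
\Ex(Z)\le\xi^3m\,(\lg m+2\lg\xi+8).
\]

The gain over $m^2$ comes from Fact~\ref{fact:sum}. If one bounds the error in
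each $p_x$ by a common additive constant, that constant is then multiplied by
the number $n\ge2^m$ of outcomes, which costs $\lg n$ extra bits per real
number. Fact~\ref{fact:sum} adds up the errors over all outcomes at once, and
each custodian contributes only a factor $1+2n_i\eps_i$.

\section{Implementation with Random Bits and Finite Precision}\label{sc:bits}

The protocol needs no continuous random variable. To count the coins, we use the
theorem of Knuth and Yao~\cite{KY}: a probability vector $q$ on a finite set can
be sampled exactly with an expected number of fair bits at most $H(q)+2$, where
$H$ is the entropy in bits, and no method uses fewer than $H(q)$ on average. For
rational $q$, their algorithm needs only integer arithmetic.

\begin{theorem}\label{thm:bits}
Suppose that the leader can approximate the entries of $\rho$ to any requested
accuracy. Then Algorithm~\ref{algo:sim} can be implemented exactly, with the
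same communication, using rational arithmetic and an expected number of fair
bits at most $H(p)+4\le\lg n+4$. If the custodians can only approximate their
entries to any requested accuracy, without access to exact digits, the same
holds with $11$ in place of $7$ in Eq.~(\ref{eq:new}).
\end{theorem}

\begin{proof}
The families $A(t)$ and $\eps(t)$ are rational, so the leader can approximate
$\ell_x(t)$ as closely as he likes. By a fixed rule that does not involve $T$,
he replaces it with a rational number in
$[\ell_x(t)-2^{-t}/(4n),\,\ell_x(t)]$. By Eq.~(\ref{eq:mass}) the result is
still a lower sequence, and all the $q(t)$ are now rational. Drawing $T$ takes
two bits on average. By the concavity of entropy and Theorem~\ref{thm:mix}, the
expected number of bits needed to sample $q(T)$ is at most
\[
\sum_{t\ge1}2^{-t}\bigl(H(q(t))+2\bigr)
\le H\Bigl(\sum_{t\ge1}2^{-t}q(t)\Bigr)+2=H(p)+2 .
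\]

For the last claim, let $y\in[-1,1]$ be one of the numbers held by
custodian~$i$. By a fixed rule, he computes integers $z_k$ with $|z_k|\le2^k$
and $|z_k2^{-k}-y|\le2^{-k}$, for $k=b_i+1,\ldots,b_i+T$. The values $z_k2^{-k}$
serve in place of the midpoints, since only their accuracy was used. The first
integer takes $b_i+3$ bits to send. Each later one takes $3$ bits, because
$|z_{k+1}-2z_k|\le3$. The expected cost per number is thus $b_i+6$ instead of
$b_i+2$.
\end{proof}

Theorem~\ref{thm:tradeoff} also holds in the random bit model, with the same
communication, when the $p_x(k)$ are rational. On average a trial uses at most
$\lg n+2$ fair bits for the proposal and two for $T$. It uses at most two more
for the final biased coin, by comparing fair bits with the binary digits of the
bias. The expected total is at most $(1+2^{1-t_0}n)(\lg n+6)$. These bounds on
communication and randomness are no larger than those of
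Ref.~\cite[Section~4]{BDG18}.

\section{Conclusion and Open Problems}\label{sc:conclusion}

The general simulation theorem of Brassard, Devroye and Gravel follows from a
geometric mixture and the convexity of one polynomial. For bounded dimensions
and numbers of outcomes, this proof lowers the expected communication from
$O(m^2)$ to $O(m\log m)$.

That order cannot be improved, even for qubits. Ref.~\cite[Theorem~4]{BHMR}
gives a distribution of equatorial projective measurements on the $m$-qubit GHZ
state with the following property. Any protocol with shared randomness that
broadcasts at most $c$ bits, and produces a quantum-mechanically impossible
outcome with probability at most $1/10$, has $c=\Omega(m\log m)$. Now take an
exact protocol whose expected cost is at most $z$ on every input. Let the first
custodian play the leader, broadcast every message, and stop after $10z$ bits.
By Markov's inequality, the resulting protocol errs with probability at most
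$1/10$. Hence $z=\Omega(m\log m)$.

All our upper bounds hold in expectation only. De Gois, Santos and
Vieira~\cite{GSV} have shown that no bounded amount of one-way communication
simulates exactly all local measurements on a maximally entangled pair of
four-dimensional systems, even with shared randomness. Our method does not
decide whether a worst-case bound is possible for $m$ qubits with shared
randomness. Nor have we tried to optimize the dependence on the $n_i$ and $d_i$.
Finally, as in Ref.~\cite{BDG18}, the leader computes with vectors of length
$n\ge2^m$. It would be interesting to know for which states the same
communication can be achieved with computation polynomial in~$m$.

\begin{thebibliography}{99}

\bibitem{BDG18}
G.~Brassard, L.~Devroye and C.~Gravel, Remote sampling with applications to
general entanglement simulation, arXiv:1807.06649 (2018). Equation and theorem
numbers refer to this version.

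\bibitem{vN51}
J.~von Neumann, Various techniques used in connection with random digits,
\emph{National Bureau of Standards Applied Mathematics Series} \textbf{12}
(1951), 36--38.

\bibitem{Maudlin}
T.~Maudlin, Bell's inequality, information transmission, and prism models,
\emph{PSA: Proceedings of the Biennial Meeting of the Philosophy of Science
Association} (1992), vol.~1, 404--417.

\bibitem{BCT}
G.~Brassard, R.~Cleve and A.~Tapp, Cost of exactly simulating quantum
entanglement with classical communication, \emph{Physical Review Letters}
\textbf{83} (1999), 1874.

\bibitem{Steiner}
M.~Steiner, Towards quantifying non-local information transfer: finite-bit
non-locality, \emph{Physics Letters A} \textbf{270} (2000), 239.

\bibitem{BDG16}
G.~Brassard, L.~Devroye and C.~Gravel, Exact classical simulation of the GHZ
distribution, arXiv:1303.5942.

\bibitem{BHMR}
H.~Buhrman, P.~H{\o}yer, S.~Massar and H.~R\"ohrig, Multipartite nonlocal
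quantum correlations resistant to imperfections, arXiv:quant-ph/0410139 (2004).

\bibitem{MBCC}
S.~Massar, D.~Bacon, N.~Cerf and R.~Cleve, Classical simulation of quantum
entanglement without local hidden variables, \emph{Physical Review A}
\textbf{63} (2001), 052305.

\bibitem{CSB}
R.~Castellano, P.~Sekatski and N.~Brunner, The cost of classically simulating
quantum communication is as high as it could be, arXiv:2610.19060 (2026).

\bibitem{KO}
M.~S.~Keane and G.~L.~O'Brien, A Bernoulli factory, \emph{ACM Transactions on
Modeling and Computer Simulation} \textbf{4} (1994), 213--219.

\bibitem{KY}
D.~E.~Knuth and A.~C.-C.~Yao, The complexity of nonuniform random number
generation, in J.~F.~Traub (ed.), \emph{Algorithms and Complexity: New
Directions and Recent Results}, Academic Press (1976), 357--428.

\bibitem{GSV}
C.~de Gois, T.~S.~R.~Santos and C.~Vieira, Quantum communication and Bell
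nonlocality require infinite classical communication to simulate,
arXiv:2609.04182 (2026).

\end{thebibliography}

\end{document}
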